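\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\per}{per}
\newcommand{\V}{\mathcal{V}_{\Psi}^{n}}
\newcommand{\II}{\mathcal{I}_{\Psi}^{n}}

\begin{document}
\title{Pattern Redundancy of Alternating Markov Chains:\\ A Constant Gap to the I.I.D.\ Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst case pattern redundancy of alternating Markov chains, which describe the run symbols of an i.i.d.\ sample observed through a repetition channel. This redundancy was known to lie between constant multiples of $n^{1/3}$ and $\sqrt n$. We prove that it equals the pattern redundancy of i.i.d.\ sources plus $\gamma+o(1)$ nats, for a constant $\gamma$ strictly between zero and one, and that it is asymptotic to $\kappa n^{1/3}$. Both constants are given by integrals of one function. A sequential estimator attains the leading term without knowing $n$.
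\end{abstract}

\section{Introduction}

When the alphabet of a source is large relative to the sample, it is useful to discard the names of the symbols and to assign probabilities to the pattern of the sample \cite{OSZ}. If the sample also passes through a channel that repeats symbols, its runlengths become unreliable. Farnoud, Santhanam, and Milenkovic \cite{FSM} therefore collapse every run to one symbol and study the resulting alternating Markov chain. For the class $\V$ of distributions of its length $n$ patterns, they bound the worst case redundancy, in nats, by
\begin{equation}\label{old}
(0.79\ldots+o(1))\,n^{1/3}\le \hat R(\V)\le \pi\sqrt{2n/3}+\log n .
\end{equation}
We know of no later improvement of \eqref{old}. General Markov chains offer no help, since their pattern redundancy is of order $n\log n$ \cite{DO}.

More is known for the class $\II$ of i.i.d.\ pattern distributions. Jevti\'c et al.\ \cite{JOS} obtained the lower bound $(\frac32+o(1))n^{1/3}$. Following work on the average case \cite{Sha,ADO}, Acharya et al.\ \cite{ADJOS} proved an upper bound of $n^{1/3}$ times a power of $\log n$, which Tang \cite{Tang} lowered to $O(n^{1/3}\log^{4/3}n)$. These results do not apply to alternating chains, whose symbol counts are not multinomial.

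The goal of this work is to compare the two classes up to a vanishing additive error. We show that
\begin{equation}\label{main}
\hat R(\V)=\hat R(\II)+\gamma+o(1),\qquad \hat R(\V)=(\kappa+o(1))\,n^{1/3},
\end{equation}
with constants $0<\gamma<1$ and $\kappa\ge 3/2$ defined in \eqref{const}. Thus long alternating patterns are strictly harder to estimate than i.i.d.\ patterns, but by less than one nat. The first relation transfers every estimate of $\hat R(\II)$, down to its constant term, to alternating chains. The second closes the gap in \eqref{old}. We do not have closed forms for the two constants.

The comparison rests on a uniform formula for the likelihood ratio between the counts of an alternating chain and those of an i.i.d.\ sample from its stationary distribution. To evaluate the effect of this ratio we use Poisson sampling and split the Poisson means into intervals, as in \cite{ADO,ADJOS}. Within an interval we borrow two more ideas: comparing an unordered sample with an i.i.d.\ one through permanents, as Han and Niles-Weed \cite{HN} do for the $\chi^2$ divergence, and matching moments locally \cite{HJW}.

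Section~\ref{s:model} describes the estimation problem. Section~\ref{s:prelim} fixes notation and derives the likelihood ratio. Section~\ref{s:weighted} introduces $\kappa$ and $\gamma$ and proves a concentration result. The matching upper and lower bounds for block estimators are in Section~\ref{s:block}, and Section~\ref{s:seq} treats sequential estimators.

\section{Estimation over Repetition Channels}\label{s:model}

Let an i.i.d.\ source have a distribution $p$ with at least two atoms. A repetition channel replaces each symbol by one or more copies of it. Collapsing the runs of the input or of the output gives the same \emph{alternating sequence}, in which adjacent symbols differ. Its first $n$ symbols equal $v=v_1\cdots v_n$ with probability
\begin{equation}\label{pv}
p(v)=p_{v_1}\prod_{j=2}^n\frac{p_{v_j}}{1-p_{v_{j-1}}}
=(1-p_{v_n})\prod_i\Bigl(\frac{p_i}{1-p_i}\Bigr)^{\mu_i},
\end{equation}
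where $\mu_i$ counts the occurrences of $i$ in $v$. The stationary distribution of this chain is
\[
w_i=p_i(1-p_i)/Z,\qquad Z=1-\textstyle\sum_i p_i^2 .
\]
Since $Z\le 1-p_i^2\le 2(1-p_i)$, we have $p_i\le 2w_i$.

The \emph{pattern} of a sequence is obtained by renaming its symbols $1,2,\dots$ in order of first appearance. The class $\V$ consists of the pattern distributions induced by \eqref{pv}, and $\II$ of those induced by $n$ i.i.d.\ draws, with no bound on the alphabet. Pattern probabilities over a countable alphabet are limits of those over its finite truncations, so we work with finite supports throughout.

The worst case redundancy of a class $\mathcal P$ is
\[
\hat R(\mathcal P)=\inf_q\sup_{p\in\mathcal P}\sup_\psi\log\frac{p(\psi)}{q(\psi)}
=\log\sum_\psi\sup_{p\in\mathcal P}p(\psi).
\]
The second equality is due to Shtarkov \cite{Sht}, and the optimal estimator is proportional to $\sup_p p(\psi)$. Logarithms are natural. We write $T_n=\exp\hat R(\V)$ and $S_n=\exp\hat R(\II)$, with $S_0=1$. Summing over the last symbol shows that $S_n$ is nondecreasing.

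\section{Profiles, Counts, and Technical Preliminaries}\label{s:prelim}

The \emph{profile} $\varphi$ of a pattern or of a count vector is the multiset of its nonzero counts, which we call parts. Their sum is $|\varphi|$, and $\varphi_m$ is the number of parts equal to $m$. There are at most $e^{\pi\sqrt{2n/3}}$ profiles with $|\varphi|=n$.

Let $A_p$ be the law of the count vector $\mu$ under \eqref{pv}, and let $M_w$ be the multinomial law of $n$ draws from $w$. We also write $\varphi$ for the event that $\mu$ has profile $\varphi$, and $E[Y;\varphi]$ for the expectation of $Y$ times the indicator of this event. I.i.d.\ patterns with a common profile are equally likely, so
\[
S_n=\sum_{|\varphi|=n}\hat M(\varphi),\qquad \hat M(\varphi)=\sup_w M_w(\varphi).
\]
By \eqref{pv}, the probability of an alternating pattern depends only on its profile and on the count of its last symbol \cite[Lemma 3]{FSM}. Hence, for any set $\mathcal P$ of sources,
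\begin{equation}\label{classes}
\sum_{\psi\text{ with profile }\varphi}\ \sup_{p\in\mathcal P}p(\psi)\le n\sup_{p\in\mathcal P}A_p(\varphi).
\end{equation}
If all symbol probabilities in $\mathcal P$ are at most $\delta$, then $1-p_{v_n}\in[1-\delta,1]$, and the factor $n$ in \eqref{classes} may be replaced by $1/(1-\delta)$.

Let $f_\lambda(y)=e^{-\lambda}\lambda^y/y!$. For a finite list $\Lambda=(\lambda_i)$ of positive means, let $P_\Lambda$ be the law of independent Poisson counts with these means, and put $\hat P(\varphi)=\sup_\Lambda P_\Lambda(\varphi)$. Conditioning on the total count gives, for $\sum_i\mu_i=|\varphi|=n\ge1$,
\begin{equation}\label{pois}
P_{nw}(\mu)=f_n(n)M_w(\mu),\qquad \hat P(\varphi)=f_n(n)\hat M(\varphi),\qquad \frac1{e\sqrt n}\le f_n(n)\le1 .
\end{equation}
Concatenating lists gives, for the multiset union,
\begin{equation}\label{super}
\hat P(\varphi\cup\varphi')\ge\hat P(\varphi)\hat P(\varphi').
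\end{equation}

Call a profile of size $n$ \emph{light} if all its parts are at most $n^{3/4}$, and \emph{heavy} otherwise.

\begin{lem}\label{heavy}
We have $\sum_{\varphi\text{ heavy}}\hat M(\varphi)=O(n^{-5})S_n$.
\end{lem}
\begin{proof}
Let $m$ be the largest part of $\varphi$, and delete one such part to get $\varphi'$. Given $\mu_i=m$, the other counts are multinomial. Thus $M_w(\varphi)\le\hat M(\varphi')\sum_iM_w(\mu_i=m)\le(n/m)\hat M(\varphi')$, and the sum in question is at most $n^{5/4}\max_{m>n^{3/4}}S_{n-m}$.

Fix $m>n^{3/4}$. There are $\Omega(m^{63})$ ordered $64$-tuples of integers that are all at least $m/128$ and sum to $m$. Append such a tuple to a profile $\varphi'$ of size $n-m$. By \eqref{pois} and \eqref{super}, the result $\varphi$ has $\hat M(\varphi)=\Omega(m^{-32}n^{-1/2})\hat M(\varphi')$. Each $\varphi$ arises at most $(128n/m)^{64}$ times. Therefore $S_n/S_{n-m}=\Omega(m^{95}n^{-129/2})=\Omega(n^{27/4})$.
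\end{proof}

We also need a weighted form of Br\`egman's inequality. Bounds of this type are known, see \cite{HL}; the following one has a short derivation.

\begin{lem}\label{perm}
If row $l$ of a nonnegative $k\times k$ matrix $B$ has sum $r_l$ and entries at most $d_l$, then
\[
\per B\le e^{-k}\prod_{l}\bigl(r_l+(2+\log k)d_l\bigr).
\]
\end{lem}
\begin{proof}
Scale the rows so that $d_l=1$. For a zero-one matrix without zero rows, Br\`egman's inequality states that $\per B\le\prod_l(r_l!)^{1/r_l}$ (see \cite{Sch}). From $r!\le e\sqrt r(r/e)^r$ and $e^x\le1+2x$ on $[0,1]$ we get $(r!)^{1/r}\le(r+2+\log r)/e$. So the claim holds for zero-one matrices. Both sides are affine in each entry, so it holds for entries in $[0,1]$.
\end{proof}

\subsection{Counts of Alternating Sequences}

We compare $A_p$ with $M_w$, where $w$ is the stationary distribution of $p$. The first comparison is coarse but has no hypotheses.

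\begin{lem}\label{dom}
For all $n$, $p$, and $\mu$, we have $A_p(\mu)\le2e^4(n+1)^3M_w(\mu)$.
\end{lem}
\begin{proof}
Put $K(i,i)=0$ and $K(i,j)=Z/((1-p_i)(1-p_j))$ for $i\ne j$. Then
\[
p(v)=\frac Z{1-p_{v_1}}\prod_{j=1}^nw_{v_j}\prod_{j=2}^nK(v_{j-1},v_j),
\]
and the first factor is at most $2$. Also $K\le2$, because $Z\le1-p_i^2-p_j^2=2(1-p_i)(1-p_j)-(1-p_i-p_j)^2$.

Let $y_i=\mu_i/(1-p_i)$ and $Y=\sum_iy_i$. Since $\langle y,p\rangle\le\|y\|\|p\|\le Y$ in the Euclidean norm,
\[
\sum_{i,j}\mu_i\mu_jK(i,j)=(1-\|p\|^2)(Y^2-\|y\|^2)\le(Y-\|y\|\|p\|)^2\le(Y-\langle y,p\rangle)^2=n^2 .
\]
Take a list $i_1,\dots,i_n$ with counts $\mu$, and border the matrix $[K(i_l,i_{l'})]$ with a row and a column of ones. The resulting matrix $B$ has entries at most $2$ and total sum at most $(n+1)^2$. Orderings of the list correspond to $(n+1)$-cycles, and these index some of the terms of $\per B$. Hence $A_p(\mu)\le2M_w(\mu)\per B/n!$. With $\ell=4+2\log(n+1)$, Lemma~\ref{perm}, the inequality of arithmetic and geometric means, and $x^k\le k!\,e^x$ give
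\[
\per B\le e^{-(n+1)}(n+1+\ell)^{n+1}\le(n+1)!\,e^{\ell}.\qedhere
\]
\end{proof}

The second comparison is asymptotically exact. Call $w$ \emph{flat} if $\max_i nw_i\le n^{4/5}$. For $i$ in the support of $w$, write
\[
\lambda_i=nw_i,\qquad \zeta_i=\frac{\mu_i-\lambda_i}{\sqrt{\lambda_i}},\qquad Q=\frac{\|\mu-\lambda\|^2}n=\sum_iw_i\zeta_i^2 .
\]

\begin{lem}\label{ratio}
For large $n$, every flat $w$ is the stationary distribution of some $p$. Uniformly over all $p$ with flat $w$, and all $\mu$ with $M_w(\mu)>0$ and $\max_i\mu_i\le n^{4/5}$,
\[
\log\frac{A_p(\mu)}{M_w(\mu)}=1-Q+o(1+Q).
\]
\end{lem}
\begin{proof}
For $0\le u\le1/10$, let $\alpha(u)\ge u$ be the smaller root of $\alpha(1-\alpha)=u$. By continuity, $\sum_i\alpha(Zw_i)=1$ for some $Z\in(0,1]$. Then $p_i=\alpha(Zw_i)$ has stationary distribution $w$, which proves the first claim.

Define $h(u)=-2\int_0^u\log(1-\alpha(s))\,ds$. Differentiation shows that
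\begin{equation}\label{h}
h(u)=uh'(u)-\alpha(u)^2,\qquad h''(u)=2+O(u).
\end{equation}
Let $a(\mu)$ be the fraction of the words with counts $\mu$ that are alternating. Since $p_i\le2n^{-1/5}$, \eqref{pv} gives
\begin{equation}\label{ratio1}
\frac{A_p(\mu)}{M_w(\mu)}=(1+o(1))\,a(\mu)\prod_i\Bigl(\frac Z{(1-p_i)^2}\Bigr)^{\mu_i}.
\end{equation}

We first estimate $a(\mu)$. Define $m_k(t)$ by $\exp(tz/(1+z))=\sum_km_k(t)(tz)^k/k!$. Alternating words have the generating function $(1-\sum_iz_i/(1+z_i))^{-1}$. Writing $(1-x)^{-1}=\int_0^\infty e^{-t}e^{tx}dt$ gives Gessel's formula (see \cite[Theorem 2.1]{Tay}),
\begin{equation}\label{gessel}
a(\mu)=\int_0^\infty\frac{e^{-t}t^n}{n!}\prod_im_{\mu_i}(t)\,dt .
\end{equation}
Differentiating the defining series in $z$ yields
\begin{equation}\label{rec}
m_0=m_1=1,\qquad m_{k+1}=\Bigl(1-\frac{2k}t\Bigr)m_k-\frac{k(k-1)}{t^2}m_{k-1}.
\end{equation}
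Suppose $u=k/t\le1/10$. The ratios $r_k=m_{k+1}/m_k$ satisfy $r_0=1$ and $r_k=1-2u-u(u-1/t)/r_{k-1}$, so $r_k\in[1/2,1]$ by induction. The function $r(u)=(1-\alpha(u))^2=e^{-h'(u)}$ satisfies $r=1-2u-u^2/r$. Subtracting, we find that $e_k=|r_k-r(k/t)|$ obeys
\[
e_k\le4u^2\bigl(e_{k-1}+O(1/t)\bigr)+2u/t\le e_{k-1}/25+O(k/t^2),
\]
so $e_k=O(k/t^2)$. By \eqref{h}, $th((j+1)/t)-th(j/t)=h'(j/t)+1/t+O(k/t^2)$ for $j<k$. Summing $\log r_j$ over $j<k$ gives
\begin{equation}\label{mk}
\log m_k(t)=-th(k/t)+k/t+O(k^2/t^2).
\end{equation}

Let $\mathcal T=\{t:|t-n|\le n^{11/12}\}$. The gamma density in \eqref{gessel} has mass $e^{-\Omega(n^{5/6})}$ outside $\mathcal T$. By \eqref{mk}, the integral over $\mathcal T$ is at least $e^{-O(n^{4/5})}$. For $t\ge10n^{4/5}$ the product in \eqref{gessel} lies in $[0,1]$. For $t\le10n^{4/5}$ and $k\le n^{4/5}$, induction on \eqref{rec} gives $|t^km_k(t)|\le(20n^{4/5})^k$, so this range contributes at most $(20n^{4/5})^n/n!\le e^{-n}$ in absolute value when $n$ is large. The complement of $\mathcal T$ is therefore negligible. On $\mathcal T$ we have $\sum_i\mu_i/t\to1$ and $\sum_i\mu_i^2/t^2\to0$. Stirling's formula now gives
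\begin{equation}\label{laplace}
a(\mu)=\frac{e+o(1)}{\sqrt{2\pi n}}\int_{\mathcal T}e^{-H(t,\mu)}dt,\qquad
H(t,\mu)=t-n-n\log\frac tn+\sum_ith\Bigl(\frac{\mu_i}t\Bigr).
\end{equation}

Next we expand $H$ about $(\tau,\lambda)$, where $\tau=n/Z=n+O(n^{4/5})$. We have $\alpha(\lambda_i/\tau)=p_i$, so \eqref{h} gives
\[
\partial_tH(\tau,\lambda)=1-Z-\sum_ip_i^2=0,\qquad H(\tau,\lambda)=n\log Z+\sum_i\lambda_ih'(\lambda_i/\tau).
\]
The affine part of the expansion is thus $n\log Z+\sum_i\mu_ih'(\lambda_i/\tau)$. This is exactly the logarithm of the product in \eqref{ratio1}.

Put $s=t-\tau$ and $d=\mu-\lambda$. At a point $(t',\mu')$ of the segment from $(\tau,\lambda)$ to $(t,\mu)$, with $u_i=\mu'_i/t'$, the second derivative of $H$ in the direction $(s,d)$ is
\[
\frac{ns^2}{t'^2}+\frac1{t'}\sum_ih''(u_i)(d_i-su_i)^2=(1+o(1))\frac{s^2+2\|d\|^2}n,
\]
because $t'/n\to1$ and $\sum_iu_i^2=O(n^{-1/5})$. The remainder of the expansion is therefore $(1+o(1))(s^2/(2n)+Q)$. Substitute this into \eqref{laplace} and \eqref{ratio1}. The Gaussian integral in $s$ cancels $\sqrt{2\pi n}$ up to a factor $1+o(1)$, and the lemma follows.
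\end{proof}

\section{Weighted Shtarkov Sums}\label{s:weighted}

By Lemma~\ref{ratio}, we need the value of $Q$ on the terms that dominate $S_n$. We find it by inserting an exponential weight into the Shtarkov sum.

\subsection{Means in a Short Interval}

For lists of exactly $k$ means in a set $B$, the profile determines the multiset of all $k$ counts. Hence, for a weight $W\ge0$,
\begin{equation}\label{sk}
s_k(B,W):=\sum_\varphi\sup_{\Lambda\in B^k}E_\Lambda\Bigl[\prod_iW(\lambda_i,\mu_i);\varphi\Bigr]
=\frac1{k!}\sum_{y\in\mathbb Z_{\ge0}^k}\sup_{\Lambda\in B^k}\per\bigl[f_{\lambda_i}(y_l)W(\lambda_i,y_l)\bigr]_{l,i}.
\end{equation}
Here the sum over $\varphi$ ranges over profiles of all sizes, and $s_0=1$.

\begin{lem}\label{cell}
There is a constant $C$ such that $s_k([j^2,(j+1)^2],1)\le\exp(C\log^2(k+1))$ for all integers $j,k\ge1$. The same bound holds for $\sum_\varphi\sup_\Lambda P_\Lambda(\varphi)$ when $\Lambda$ ranges over lists of any length with entries at most $1$ and sum at most $k$.
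\end{lem}
\begin{proof}
Write $\lambda=j^2+3jt$ with $t\in[0,1]$. For complex $t$ with $|t|=2$ we have $|\lambda|\le(|\lambda|^2+j^4)/(2j^2)=\operatorname{Re}\lambda+18$, so $\sum_y|f_\lambda(y)|\le e^{18}$. Let $\bar f(y)$ be the average of $|f_\lambda(y)|$ over this circle. By Cauchy's formula, $f_\lambda(y)=\sum_rc_r(y)t^r$ with $|c_r(y)|\le2^{-r}\bar f(y)$. In particular $f_\lambda\le2\bar f$ for $t\in[0,1]$.

Classify lists by the integers $\lfloor\sum_it_i^r\rfloor$ for $1\le r\le R=\lceil\log_2k\rceil$. There are at most $(k+1)^R$ classes. If $\Lambda$ is in the class of a fixed list $\Lambda'$, then $\sum_if_{\lambda_i}\le\sum_if_{\lambda_i'}+2\bar f$. By Lemma~\ref{perm}, the permanent in \eqref{sk} is at most $e^{-k}\prod_l(\sum_if_{\lambda'_i}(y_l)+(6+2\log k)\bar f(y_l))$. So each class contributes at most
\[
\frac{e^{-k}}{k!}\bigl(k+e^{18}(6+2\log k)\bigr)^k\le\exp\bigl(e^{18}(6+2\log k)\bigr),
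\]
which proves the first claim.

For the second, note that $\sum_if_{\lambda_i}(m)\le\nu_m:=k/m!$ for $m\ge1$. For any set $\mathcal M$ of part sizes, a union bound over the indices that have these counts gives $P_\Lambda(\varphi)\le\prod_{m\in\mathcal M}\nu_m^{\varphi_m}/\varphi_m!$. Thus $P_\Lambda(\varphi)\le\prod_m\min(1,\nu_m^{\varphi_m}/\varphi_m!)$. We have $\sum_{r\ge0}\min(1,\nu^r/r!)\le1+7\nu$: for $\nu\le1$ use $e^\nu\le1+2\nu$, and for $\nu>1$ use $\nu^r/r!\le2^{-r}$ when $r\ge2e\nu$. Finally, $\sum_m\log(1+7k/m!)=O(\log^2(k+1))$.
\end{proof}

We record these bounds in the function
\[
\rho(u)=\log\sum_{k\ge0}\exp\bigl(-ku^2/2+C\log^2(k+1)\bigr).
\]
It is decreasing, is $O(\log^2(1/u))$ as $u\to0$, and is $O(e^{-u^2/2})$ as $u\to\infty$.

Let $g$ be the standard normal density. For fixed $L>0$, define the \emph{window} $B_x=[x^2/4,(x+L)^2/4)$.

\begin{lem}\label{gauss}
Let $x\to\infty$. Suppose that $0\le W_x\le1$, that $V$ is continuous, and that $W_x(\lambda,y)-V(\zeta)\to0$ uniformly over $\lambda\in B_x$ and bounded $\zeta=(y-\lambda)/\sqrt\lambda$. Then, for each $k$,
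\[
s_k(B_x,W_x)\to\frac1{k!}\int_{\mathbb R^k}\max_{\xi\in[0,L]^k}\per\bigl[(gV)(z_l-\xi_i)\bigr]\,dz .
\]
This remains true if $y$ in \eqref{sk} is restricted to $B_x^k$ and $z$ to $[0,L]^k$.
\end{lem}
\begin{proof}
Put $\lambda=(x+\xi)^2/4$ and $y=x^2/4+xz/2$, so that $z$ runs over a grid of mesh $2/x$. Uniformly for $|z|\le D$, we have $\zeta=z-\xi+o(1)$ and, by Stirling's formula, $f_\lambda(y)=(2/x)(g(z-\xi)+o(1))$. The terms with all $|z_l|\le D$ thus form a convergent Riemann sum.

Let $f^*=\sup_{\lambda\in B_x}f_\lambda$. The other terms total at most $k(\sum_yf^*(y))^{k-1}\sum_{|z|>D}f^*(y)$. For $y\notin B_x$, the supremum is the value at an endpoint of $B_x$. Hence $\sum_yf^*(y)=O(1)$, and Chebyshev's inequality gives $\sum_{|z|>D}f^*(y)=O(D^{-2})$. Let $D\to\infty$. The restricted sum is the Riemann sum over $0\le z_l<L+o(1)$.
\end{proof}

\subsection{The Two Constants}

For $s>0$, define
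\[
J_k(L)=\frac1{k!}\int_{\mathbb R^k}\max_{\xi\in[0,L]^k}\per[g(z_l-\xi_i)]\,dz,\qquad G(L,s)=\sum_{k\ge0}e^{-sk}J_k(L),
\]
with $J_0=1$. Define $J_k^\circ$ and $G^\circ$ in the same way, integrating only over $[0,L]^k$.

\begin{lem}\label{F}
As $L\to\infty$, both $L^{-1}\log G(L,s)$ and $L^{-1}\log G^\circ(L,s)$ converge to the same convex function $F(s)$. For $L\ge2$, both are at most $\rho(\sqrt s)$. Moreover, $F(s)\ge e^{-s}/\sqrt{2\pi}$, and $F(s)\to\infty$ as $s\to0$.
\end{lem}
\begin{proof}
Split the $\xi_i$ between two adjacent intervals, and expand the permanent along the corresponding sets of columns. This gives $G(L+L',s)\le G(L,s)G(L',s)$. Keeping only the term that matches each $z_l$ within its own interval gives the reverse inequality for $G^\circ$. Both functions increase with $L$, so the limits $F$ and $F^\circ\le F$ exist by Fekete's lemma. Lemmas~\ref{cell} and~\ref{gauss} with $x=2j$ give $\log G(2,s)\le\rho(\sqrt s)$, and the stated upper bound follows. As a finite limit of convex functions, $F$ is convex and continuous.

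Let $\delta=\int_{|z|>D}g$. Split the integral defining $J_k(L)$ according to the set of coordinates outside $[-D,L+D]$. If there are $r$ of them, their rows can be assigned to columns in $k!/(k-r)!$ ways. The entries of such a row are at most $g(\operatorname{dist}(z_l,[0,L]))$, which integrates to $\delta$. Thus $J_k(L)\le\sum_r\binom kr\delta^rJ^\circ_{k-r}(L+2D)$. Since $\sum_r\binom{m+r}r\delta^r=(1-\delta)^{-m-1}$,
\[
G\bigl(L,s-\log(1-\delta)\bigr)\le(1-\delta)^{-1}G^\circ(L+2D,s).
\]
Hence $F(s-\log(1-\delta))\le F^\circ(s)$. Letting $D\to\infty$ gives $F=F^\circ$.

The choice $\xi=z$ gives $J_k^\circ(L)\ge(L/\sqrt{2\pi})^k/k!$, and so $F(s)\ge e^{-s}/\sqrt{2\pi}$. The choice $\xi_i=L/2$ gives $J_k^\circ(L)\ge(1-e^{-L^2/8})^k$. By superadditivity $F(s)\ge L^{-1}\log G^\circ(L,s)$, so $\liminf_{s\to0}F(s)\ge L/8$ for every $L$.
\end{proof}

The constants in \eqref{main} are
\begin{equation}\label{const}
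I=\int_0^\infty F(u^2)\,du,\qquad \kappa=3I^{2/3},\qquad \gamma=\frac2I\int_0^\infty u^2F(u^2)\,du .
\end{equation}
By Lemma~\ref{F} they are finite and positive, and $I\ge2^{-3/2}$, so that $\kappa\ge3/2$.

\subsection{Concentration of the Dominant Terms}

Fix a compact interval $U\subset(0,\infty)$, real numbers $c_0,c_1$, and a continuous function $\chi$ that is bounded above and satisfies $\chi(\zeta)\le c_0+c_1\zeta^2$. Put
\[
\Delta=-\frac2I\int_Uu^2\bigl[(c_0+c_1)F'(u^2)+c_1F(u^2)\bigr]du .
\]
Since $uF(u^2)$ vanishes at $0$ and $\infty$, integration by parts gives $-2\int_0^\infty u^2F'(u^2)du=I$. Therefore
\begin{equation}\label{Delta}
\Delta\to c_0+c_1(1-\gamma)\quad\text{as }U\text{ increases to }(0,\infty).
\end{equation}
For $b\ge1$ and $\theta\ge0$, define
\[
W(\lambda,y)=\exp\Bigl(-\frac\lambda{b^2}\Bigl[1-\theta\,\chi\Bigl(\frac{y-\lambda}{\sqrt\lambda}\Bigr)\mathbf 1\{\sqrt\lambda/b\in U\}\Bigr]\Bigr),\qquad
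\Xi(B)=\sum_\varphi\sup_{\Lambda}E_\Lambda\Bigl[\prod_iW(\lambda_i,\mu_i);\varphi\Bigr].
\]
The supremum is over all finite lists in $B$, including the empty one. Write $\Xi=\Xi((0,\infty))$.

\begin{lem}\label{tilt}
We have $\limsup_{b\to\infty}b^{-1}\log\Xi\le2I+\theta I\Delta+o(\theta)$ as $\theta\downarrow0$. For $\theta=0$ the bound is $2I$.
\end{lem}
\begin{proof}
Take $\theta$ so small that $W\le e^{-\lambda/(2b^2)}$. Splitting a list in two and summing over pairs of profiles gives $\Xi(B\cup B')\le\Xi(B)\Xi(B')$. Lemma~\ref{cell} gives $\log\Xi([j^2,(j+1)^2])\le\rho(j/b)$ for $j\ge1$. After grouping lists by $k=\lceil\sum_i\lambda_i\rceil$, it also gives $\log\Xi((0,1])\le1+\rho(1/b)=o(b)$.

Fix $\delta$ with $U\subset(\delta,1/\delta)$, and fix $L$. Let $B(u)$ be the window $B_{jL}$, with $j$ an integer, that contains $b^2u^2$. Each window corresponds to an interval of values of $u$ of length $L/(2b)$. A window is covered by at most $L+2$ intervals $[j^2,(j+1)^2]$. Distributing $k$ means among them shows that, for $u\ge\delta$ and large $b$,
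\begin{equation}\label{domin}
s_k(B(u),W)\le\exp\bigl(-k\delta^2/4+O_L(\log^2(k+1))\bigr).
\end{equation}
Thus $\Xi(B(u))\le\sum_ks_k(B(u),W)$ is bounded, and
\begin{equation}\label{riemann}
\frac{\log\Xi}b\le\frac2L\int_\delta^{1/\delta}\log\Xi(B(u))\,du+\int_0^\delta\rho+\int_{1/\delta}^\infty\rho+o(1).
\end{equation}

For $u$ in the interior of $U$, Lemma~\ref{gauss} applies with $V(\zeta)=\exp(-u^2(1-\theta\chi(\zeta)))$. Put
\[
\sigma=(1-2\theta c_1u^2)^{-1/2},\qquad s=u^2(1-\theta c_0)-\log\sigma .
\]
For small $\theta$, both stay in a compact subset of $(0,\infty)$ as $u$ ranges over $U$. The bound on $\chi$ gives $(gV)(\zeta)\le e^{-s}\sigma^{-1}g(\zeta/\sigma)$. Rescale $z$ and $\xi$ by $\sigma$, and sum over $k$ using \eqref{domin}. This yields $\limsup_b\Xi(B(u))\le G(L/\sigma,s)$. For $u\notin U$ the same holds with $\sigma=1$ and $s=u^2$.

In \eqref{riemann}, let $b\to\infty$, then $L\to\infty$, and then $\delta\to0$. The integrands in the first two limits are bounded, by \eqref{domin} and Lemma~\ref{F}. We obtain
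\[
\limsup_b\frac{\log\Xi}b\le2I+2\int_U\bigl[\sigma^{-1}F(s)-F(u^2)\bigr]du .
\]
At $\theta=0$ the integrand vanishes, $\partial_\theta\sigma=c_1u^2$, and $\partial_\theta s=-(c_0+c_1)u^2$. The convex function $F$ is locally Lipschitz and differentiable almost everywhere. So we may differentiate under the integral, and the last term is $\theta I\Delta+o(\theta)$.
\end{proof}

To deduce concentration, we must know that this bound is attained at $\theta=0$.

\begin{lem}\label{iid}
We have $\log S_n=(\kappa+o(1))n^{1/3}$.
\end{lem}
\begin{proof}
For $\theta=0$, \eqref{pois} gives $S_n\le e\sqrt n\,e^{n/b^2}\Xi$. With $b=(n/I)^{1/3}$, Lemma~\ref{tilt} yields $\log S_n\le(3I+o(1))b=(\kappa+o(1))n^{1/3}$.

Conversely, let $\Xi^\circ(B)\ge1$ be the sum of $e^{-|\varphi|/b^2}\hat P(\varphi)$ over profiles with all parts in $B$. The windows $B_{jL}$ are disjoint, so \eqref{pois} and \eqref{super} give $\sum_me^{-m/b^2}S_m\ge\prod_{j\ge1}\Xi^\circ(B_{jL})$. The restricted form of Lemma~\ref{gauss} gives $\liminf_b\Xi^\circ(B(u))\ge G^\circ(L,u^2)$ for every $u>0$. Applying Fatou's lemma as $b\to\infty$, and again as $L\to\infty$, we get
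\begin{equation}\label{gf}
\log\sum_me^{-m/b^2}S_m\ge(2I-o(1))b .
\end{equation}

A standard Tauberian argument finishes the proof. Given a small $\varepsilon>0$, choose $b$ with $Ib^3=(1-\varepsilon)n$. The function $\kappa x^{1/3}-x$ is strictly concave and takes its maximum $2I$ at $x=I$. By the upper bound just proved, the terms of \eqref{gf} with $m\notin[(1-2\varepsilon)n,n]$ total at most $e^{(2I-c)b}$, for some $c>0$ and all large $n$. Hence some $m$ in this interval has $\log S_m\ge m/b^2+(2I-o(1))b\ge(\kappa-O(\varepsilon))n^{1/3}$. Now use $S_n\ge S_m$.
\end{proof}

From now on $b=(n/I)^{1/3}$. With $\lambda_i$ and $\zeta_i$ as in Lemma~\ref{ratio}, define
\[
X=X(w,\mu)=\sum_{i:\ \sqrt{\lambda_i}/b\in U}w_i\,\chi(\zeta_i).
\]

\begin{lem}\label{conc}
For every $\varepsilon>0$,
\[
\sum_{|\varphi|=n}\sup_wM_w(\varphi,\ X>\Delta+\varepsilon)=o(S_n).
\]
Furthermore, $\gamma<1$.
\end{lem}
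\begin{proof}
For $\Lambda=nw$ we have $\prod_iW(\lambda_i,\mu_i)=\exp(-Ib+\theta IbX)$. By Markov's inequality and \eqref{pois}, the sum is at most $e\sqrt n\exp(Ib-\theta Ib(\Delta+\varepsilon))\,\Xi$. By Lemmas~\ref{tilt} and~\ref{iid}, this is at most $S_n\exp(-\theta I\varepsilon b/2)$ for a small fixed $\theta>0$ and all large $n$.

Now take $\chi=0$ and $(c_0,c_1)=(0,1)$. Then $X=0$, so the first claim forces $\Delta\ge0$ for every $U$. Hence $-F'\ge F$ almost everywhere, and $\gamma\le1$ by \eqref{Delta}. If $\gamma=1$, then $F'=-F$ almost everywhere, so $F(s)$ is a constant multiple of $e^{-s}$. This contradicts the last claim of Lemma~\ref{F}.
\end{proof}

\section{Block Estimators for Alternating Patterns}\label{s:block}

\subsection{Upper Bound on the Redundancy}

\begin{thm}\label{UB}
We have $\hat R(\V)\le\hat R(\II)+\gamma+o(1)$.
\end{thm}
\begin{proof}
We bound $T_n$ by the sum of three contributions.

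By \eqref{classes} and Lemmas~\ref{dom} and~\ref{heavy}, heavy profiles contribute $O(n^4)\cdot O(n^{-5})S_n=o(S_n)$.

Next consider light profiles and sources whose $w$ is not flat. Some $\lambda_i$ exceeds $n^{4/5}$ while $\mu_i\le n^{3/4}$, so Chernoff's bound gives $M_w(\varphi)\le\exp(-n^{4/5}/8)$ for large $n$. There are $e^{O(\sqrt n)}$ profiles. By \eqref{classes} and Lemma~\ref{dom}, this contribution is $o(1)$.

Finally consider light profiles and flat $w$. Here the factor $n$ in \eqref{classes} may be replaced by $1+o(1)$. Fix $\varepsilon>0$ and take $\chi(\zeta)=-\zeta^2$ and $(c_0,c_1)=(0,-1)$, so that $X\ge-Q$. By \eqref{Delta}, we may choose $U$ with $\Delta\le\gamma-1+\varepsilon$. If $X\le\Delta+\varepsilon$, then $1-Q\le\gamma+2\varepsilon$, and Lemma~\ref{ratio} gives $A_p(\mu)\le e^{\gamma+2\varepsilon+o(1)}M_w(\mu)$. For the other $\mu$ it gives $A_p(\mu)\le3M_w(\mu)$ when $n$ is large. Thus
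\[
A_p(\varphi)\le e^{\gamma+2\varepsilon+o(1)}\hat M(\varphi)+3M_w(\varphi,\ X>\Delta+\varepsilon).
\]
Take suprema, sum over $\varphi$, and apply Lemma~\ref{conc}. Altogether $T_n\le(e^{\gamma+2\varepsilon}+o(1))S_n$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Lower Bound on the Redundancy}

For each light profile we use the chain whose stationary distribution is a profile maximum likelihood distribution \cite{OSVZ}. Lemma~\ref{conc} controls only a truncated version of $Q$ from above. Maximality controls the rest, through the following extension of the familiar first order condition $E[\mu_i\mid\varphi]=\lambda_i$.

\begin{lem}\label{pml}
Let $w$ maximize $M_w(\varphi)$ over the distributions on an alphabet of size at least $n$. Under $M_w$ conditioned on $\varphi$, every $i$ in the support of $w$ satisfies $E\mu_i=\lambda_i$ and $E\zeta_i^2\le1$. If $\lambda_i\ge1$, then also $E\zeta_i^4\le24e$.
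\end{lem}
\begin{proof}
Multiply $w_i$ by $e^t$ and renormalize. This multiplies $M_w(\mu)$ by $e^{t\mu_i}(1+w_i(e^t-1))^{-n}$ and cannot increase $M_w(\varphi)$. Hence $Ee^{t\mu_i}\le\exp(\lambda_i(e^t-1))$ for all real $t$, with equality at $t=0$. Comparing first and second derivatives at $0$ proves the first two claims. For $\lambda_i\ge1$, take $t=\pm\lambda_i^{-1/2}$ and use $e^t-1-t\le t^2$ to get $E\cosh\zeta_i\le e$. Since $\zeta^4\le24\cosh\zeta$, the last claim follows.
\end{proof}

\begin{thm}\label{LB}
We have $\hat R(\V)\ge\hat R(\II)+\gamma-o(1)$.
\end{thm}
\begin{proof}
Choose a finite alphabet so large that its maximizers $w^\varphi$ satisfy $M_{w^\varphi}(\varphi)\ge(1-1/n)\hat M(\varphi)$ for all $\varphi$ of size $n$. By Lemma~\ref{heavy},
\[
S_n':=\sum_{\varphi\text{ light}}M_{w^\varphi}(\varphi)=(1-o(1))S_n .
\]
If $\varphi$ is light, Lemma~\ref{pml} gives $nw_i^\varphi\le n^{3/4}$. So $w^\varphi$ is flat, and it is the stationary distribution of a source $p^\varphi$.

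Draw a light $\varphi$ with probability $M_{w^\varphi}(\varphi)/S'_n$, and then draw $\mu$ from $M_{w^\varphi}$ conditioned on $\varphi$. Let $E$ refer to this experiment, with $Q$ and $X$ evaluated at $(w^\varphi,\mu)$. Lemma~\ref{pml} gives $EQ\le1$. Since $T_n\ge\sum_{\varphi\text{ light}}A_{p^\varphi}(\varphi)$, Jensen's inequality and Lemma~\ref{ratio} give
\begin{equation}\label{jensen}
\log\frac{T_n}{S'_n}\ge\log E\frac{A_{p^\varphi}(\mu)}{M_{w^\varphi}(\mu)}\ge1-EQ-o(1).
\end{equation}

Fix $\varepsilon>0$ and $D=24e/\varepsilon$. Take $\chi(\zeta)=\min(\zeta^2,D)-1$ and $(c_0,c_1)=(-1,1)$. By \eqref{Delta}, we may choose $U$ with $\Delta\le-\gamma+\varepsilon$. For large $n$, the indices occurring in $X$ have $\lambda_i\ge1$, and for them we use $\zeta_i^2\le1+\chi(\zeta_i)+\zeta_i^4/D$. For the other indices we use $E[\zeta_i^2\mid\varphi]\le1$. Lemma~\ref{pml} then gives
\[
EQ\le1+EX+\varepsilon .
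\]
We always have $X\le D$, and by Lemma~\ref{conc} the event $X>\Delta+\varepsilon$ has probability $o(1)$. Hence $EX\le-\gamma+2\varepsilon+o(1)$. The right side of \eqref{jensen} is therefore at least $\gamma-3\varepsilon-o(1)$.
\end{proof}

Theorems~\ref{UB} and~\ref{LB}, together with Lemmas~\ref{iid} and~\ref{conc}, give the main result.

\begin{thm}\label{final}
With $\gamma\in(0,1)$ and $\kappa\ge3/2$ as in \eqref{const},
\[
\lim_{n\to\infty}\bigl(\hat R(\V)-\hat R(\II)\bigr)=\gamma,\qquad\lim_{n\to\infty}\frac{\hat R(\V)}{n^{1/3}}=\kappa .
\]
\end{thm}

\section{Sequential Estimators for Alternating Patterns}\label{s:seq}

The optimal block estimator depends on $n$. In \cite{FSM}, this dependence is removed by doubling the horizon, with redundancy $O(\sqrt n)$. The usual mixture over all horizons preserves the leading constant of Theorem~\ref{final}. We make no claim about its computational cost.

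\begin{thm}
There is a sequential estimator, independent of $n$, whose worst case redundancy on $\V$ is at most
\[
\hat R(\II)+2\log n+\gamma+o(1)=(\kappa+o(1))\,n^{1/3}.
\]
\end{thm}
\begin{proof}
Let $q_m$ be the optimal block estimator for length $m$. Extend it to infinite alternating patterns by emitting a new symbol at every time after $m$. The mixture $q=\sum_{m\ge1}q_m/(m(m+1))$ is a distribution on infinite patterns, so its conditional probabilities form a sequential estimator. On patterns of length $n$ we have $q\ge q_n/(n(n+1))$. The claim now follows from Theorem~\ref{final}.
\end{proof}

\end{document}
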